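# Clipped Updates Make Concurrent Two-Choice Load Balancing Robust to Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

Concurrent data structures such as the MultiCounter and the MultiQueue spread work over $n$ bins with the two-choice rule. When $\tau$ threads run this rule concurrently, they compare loads that were read at different times and may be arbitrarily old. Alistarh et al. (2018a) proved a gap of $O(\log n)$ when $n$ exceeds $\tau$ by a large constant factor, and asked what happens under higher contention. We answer this for all $\tau$. With $\lambda=\tau/n$, the worst expected gap over oblivious schedules is
$$\Theta\Big(\lambda+\log\log n+\frac{\log n}{\log(2+(\log n)/\lambda)}\Big).$$
The proof treats the process as clipped asynchronous SGD, for which the distance to a virtual sequence depends on the concurrency and not on the maximum delay. For $\lambda\ge\log n$, a larger clipping radius reduces the gap to $O(\sqrt{\lambda\log n})$, which is optimal among all allocation rules. We also bound the rank error of concurrent MultiQueue deletions for any number of threads.

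## 1 Introduction

Placing each ball in the lighter of two random bins keeps the maximum load within $O(\log\log n)$ of the average, however many balls are thrown (Azar et al., 1999; Berenbrink et al., 2006). Concurrent data structures use this rule to avoid a single point of contention. The MultiCounter increments the smaller of two random counters. The MultiQueue deletes from the better of two random priority queues (Rihani et al., 2015).

Concurrency breaks the classical analysis. A thread reads one bin, later reads another, and later still writes. It may be suspended for any length of time between these steps. The two values it compares may never have held simultaneously, and many threads may rush to a bin that is no longer light.

Alistarh et al. (2018a) showed that the gap stays $O(\log n)$ under every oblivious schedule, provided that $n\ge C\tau$ for a large constant $C$. Their argument needs a typical operation to find its bin untouched by other threads. They asked whether the ratio can be reduced, and whether the process keeps its properties under high contention. They also conjectured that the $O(\log n)$ bound eventually fails. The problem is thus:

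> *How well does asynchronous two-choice balance the load for a given number of threads, when delays are unbounded?*

Our approach comes from optimization. Erickson and Johansson (2026) showed that clipping frees asynchronous SGD from the maximum delay. Each update has bounded size and at most $\tau$ updates are in flight, so the iterate stays close to a virtual sequence that applies every update at once. Martingale concentration can then be applied to the virtual sequence. Two-choice has the same structure. However wrong its information is, an operation selects any given bin with probability at most $2/n$.

**Contributions.**

- We determine the worst-case gap of asynchronous two-choice up to a constant factor for every $\tau$. It is $O(\log n)$ if and only if $\tau=O(n\log n)$. For $\tau=\Theta(n)$ it is $\Theta(\log n/\log\log n)$, which improves the known bound even where that bound applies.
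- We show that a clipped linear response to the observed difference has gap $O(\sqrt{\lambda\log n})$ for $\lambda\ge\log n$, under every oblivious schedule. No rule does better, even with complete knowledge of the system.
- We obtain expected error $O(n+\tau)$, with exponential tails, for the MultiCounter and for MultiQueue deletions.

## 2 Related work

**Allocation with stale information.** Mitzenmacher (2000) described the herding caused by old load information. Berenbrink et al. (2012) analyzed synchronous batches. Los and Sauerwald (2022b, 2023) found the gap for large batches, and showed that mixing two-choice with uniform placement, the $(1+\beta)$ rule, is optimal there. A batch is a particular asynchronous schedule. Their lower bounds therefore already imply the conjectured breakdown, and our lower bounds for two-choice use the same kind of schedule. What was missing is an upper bound for arbitrary schedules.

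Nadiradze (2021) introduced comparisons with bounded adversarial error as a tool for the MultiCounter. Los and Sauerwald (2022a) gave tight bounds for that model and applied them to delays with a fixed maximum. They suggested that these bounds might help to sharpen the MultiCounter analysis. In shared memory, however, neither the delay nor the comparison error is bounded. Table 1 compares the results.

*Table 1: Gap for unit balls, with $\lambda=\tau/n$, $g_0=\log n/\log(2+(\log n)/\lambda)$ and a constant $a\in(0,1)$.*

| Schedules | Rule | Range | Gap |
|---|---|---|---|
| Arbitrary (Alistarh et al., 2018a) | two-choice | $\tau\le n/C$ | $O(\log n)$ |
| Delay at most $\tau$ (Los and Sauerwald, 2022a) | two-choice | $ne^{-\log^a n}\le\tau\le n\log n$ | $\Theta(g_0)$ |
| Batches of $\tau$ (Los and Sauerwald, 2022b) | two-choice | $n\log n\le\tau\le n^3$ | $\Theta(\lambda)$ |
| Batches of $\tau$ (Los and Sauerwald, 2023) | $(1+\beta)$ | $2n\log n\le\tau\le n^3$ | $\Theta(\sqrt{\lambda\log n})$ |
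| Arbitrary (this work) | two-choice | all $\tau$ | $\Theta(\lambda+\log\log n+g_0)$ |
| Arbitrary (this work) | clipped | $\tau\ge n\log n$ | $\Theta(\sqrt{\lambda\log n})$ |

**Virtual sequences and clipping.** Virtual iterates go back to Mania et al. (2017). Mishchenko et al. (2022) and Koloskova et al. (2022) bounded their error by the concurrency when gradients are bounded. Erickson and Johansson (2026) enforce this bound by clipping and use it for high-probability guarantees, and we follow their scheme. Fischer and Vöcking (2005) used a response linear in a stale difference to stabilize a fluid model of routing.

**Proof techniques.** The hyperbolic cosine potential is that of Peres et al. (2015). Los and Sauerwald (2022a) pair it with a quadratic potential that controls typical bins. We merge the two into one function, which lets us handle unbounded errors. Our count of slow operations is a version of those in Alistarh et al. (2018a, 2018b). Layered induction is due to Azar et al. (1999), and its use on a recent time window to Talwar and Wieder (2014).

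## 3 Problem and computational setup

There are $n\ge16$ bins and $\tau\ge1$ threads, and $\lambda=\tau/n$. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. For $v\in\mathbb R^n$ we write $\langle v\rangle=\frac1n\sum_iv_i$. Functions and products of vectors act coordinatewise, and $\mathbf e_i$ is the $i$th unit vector.

For a radius $c>0$ let $\mathrm{clip}_c(u)=\max\{-c,\min\{u,c\}\}$, and define
$$\varphi_c(u)=\mathrm{clip}_c(u)/c,\qquad \varphi_0(u)=\mathrm{sign}(u),$$
with $\mathrm{sign}(0)=0$. Each thread repeats the following operation, whose three steps are individually atomic.

> **Algorithm 1: Clipped two-choice with radius $c\ge0$**
>
> 1. Draw a uniform bin $I$ and read its load $v$.
> 2. Draw an independent uniform bin $J$ and read its load $v'$. Set $D=I$ with probability $\frac12-\frac12\varphi_c(v-v')$, and $D=J$ otherwise.
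> 3. Add a ball of weight $W$ to bin $D$.

The case $c=0$ is ordinary two-choice with random tie-breaking.

**Assumption 3.1.** The schedule is a finite sequence of thread names, of any length, fixed independently of all random choices. At time $t$, the $t$th thread in the sequence takes its next step.

This is the oblivious scheduler of Alistarh et al. (2018a). It may stop a thread forever.

**Assumption 3.2.** The weights are i.i.d., nonnegative and independent of the other random choices, with $\mathbf EW=1$ and $\mathbf Ee^{W/2}\le2$.

Unit weights and standard exponential weights both qualify. Let $x(t)$ be the load vector after step $t$, with $x(0)=0$ unless stated otherwise. We set
$$y(t)=x(t)-\langle x(t)\rangle\mathbf 1,\qquad \mathrm{Gap}(t)=\max_iy_i(t).$$
All our bounds hold at each fixed time, with constants independent of that time.

For $c>0$, the mean update given the two reads is
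$$\tfrac12(\mathbf e_I+\mathbf e_J)-\tfrac1{2c}\,\mathrm{clip}_c(v-v')\,(\mathbf e_I-\mathbf e_J).$$
The first term raises all bins equally on average. The second is a stale, clipped gradient step on the sample loss $\frac12(x_I-x_J)^2$, with step size $1/(2c)$. The product of step size and radius is fixed, and two-choice is the limit in which every nonzero gradient is clipped.

## 4 Greedy setting

We first study $c=0$, although the first two results hold for every radius. Number the operations $k=1,2,\dots$ in the order of their second reads, and let $k(t)$ be the number of second reads up to time $t$. The *virtual sequence* counts each ball as soon as its destination is fixed:
$$\tilde x_k=x(0)+\sum_{m\le k}W_m\mathbf e_{D_m},\qquad \tilde y_k=\tilde x_k-\langle\tilde x_k\rangle\mathbf 1 .$$
The next lemma plays the role of the virtual iterate bound of Erickson and Johansson (2026).

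**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, for all $c,t,i$ the difference $\tilde x_{k(t),i}-x_i(t)$ is nonnegative, and*
$$\mathbf E\exp\big(s(\tilde x_{k(t),i}-x_i(t))\big)\le e^{4s\lambda}\qquad(0\le s\le\tfrac12).$$

It remains to show that the virtual loads are balanced, although they are driven by stale comparisons.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, for all $c\ge0$, $t$, $i$ and $u\ge0$,*
$$\mathbf P\big(|y_i(t)|>c/16+C(1+\lambda+u)\big)\le e^{-u}.$$
*The same bound holds for every $\tilde y_{k,i}$. Both bounds remain valid if the initial loads are independent copies of $W$.*

For two-choice, a union bound shows that the heaviest and lightest bins differ by $O(\lambda+\log n)$ with probability $1-n^{-A}$, for any constant $A$. The guarantee of Alistarh et al. (2018a) thus extends from $\tau\le n/C$ to $\tau=O(n\log n)$. For unit weights we can find the exact order of the gap. Let
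$$g=\lambda+\log\log n+g_0,\qquad g_0=\frac{\log n}{\log(2+(\log n)/\lambda)}.$$

**Theorem 4.3.** *Let $c=0$ and $W=1$. Under Assumption 3.1, for all $t$ and $u\ge0$,*
$$\mathbf P\big(\mathrm{Gap}(t)>C(g+u)\big)\le e^{-u}.$$
*Conversely, for all large $n$ and all $\tau$, some schedule and time have $\mathbf E\,\mathrm{Gap}(t)\ge g/C$.*

In particular, the gap is $O(g)$ in expectation and with probability $1-e^{-g}$. The lower bound uses only batches of size at most $\tau$. Unbounded delays and inconsistent reads therefore cost only a constant factor more than batching. The sequential order $\log\log n$ survives exactly when $\tau\le n^{1-\Omega(1/\log\log n)}$.

## 5 Clipped setting

For $\lambda\gg\log n$, the gap of two-choice comes from overreaction: a difference of one ball attracts $\Theta(\lambda)$ extra balls. A radius of order $\lambda$ removes this effect.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, under Assumptions 3.1 and 3.2 and for $c\ge C_0(1+\lambda)$,*
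$$\mathbf P\big(|y_i(t)|>C(\sqrt{cu}+u)\big)\le e^{-u}\qquad\text{for all }t,\ i\text{ and }u\ge1.$$
*In particular, $c=C_0(1+\lambda)$ gives $\max_i|y_i(t)|=O(\sqrt{\lambda\log n}+\log n)$, in expectation and with probability $1-n^{-A}$ for any constant $A$.*

Tuning the radius requires only the number of threads. For $\lambda\ge\log n$, the resulting bound is optimal.

**Theorem 5.2.** *Let $W=1$ and let $n$ be large. Replace the choice of $D$ in step 2 by any rule, which may select any bin and may depend on the entire past, including the destinations of other threads. Then some schedule and time have*
$$\mathbf E\,\mathrm{Gap}(t)\ge\min\{\lambda,\sqrt{\lambda\log n}\}/C.$$

**Remark 5.3.** The $(1+\beta)$ rule cannot replace clipping. Let $W=1$ and $\lambda\ge1$, and split the threads into two equal groups. All threads do their first reads. The groups then take turns doing their second reads, their writes and their next first reads. After the first turn, the average load rises by $\lambda/2$ between the two reads of each operation.

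As long as $\max_i|y_i|<\lambda/4$, the first value is therefore always the smaller one. A rule that uses only the order of the two values then places balls uniformly. With constant probability it reaches $\max_i|y_i|\ge\lambda/4$ within $O(n\lambda^2)$ operations. Under a linear response the offset cancels, because each bin is equally likely to be read first or second.

## 6 Concurrent data structures

**MultiCounter.** An increment is Algorithm 1 with $W=1$, and a query returns $nx_i(t)$ for a uniform $i$. Its distance from the number of completed increments is $n|y_i(t)|$. By Theorem 4.2, this error is $O(n+\tau)$ in expectation and $O(\tau+n\log n)$ with high probability when $c=0$. By Theorem 5.1, clipping reduces the expected error to $O(n+\sqrt{n\tau})$.

**MultiQueue.** We consider deletions from a prefilled structure, as in the sequential analyses of Alistarh et al. (2017) and Walzer and Williams (2024). Each of the keys $1,2,3,\dots$ is placed independently in one of $n$ queues, chosen uniformly. A deletion takes three atomic steps. It reads the minimum of one random queue, reads the minimum of another, and removes the *current* minimum of the queue that showed the smaller key. Its *rank error* is the number of smaller keys still present at the removal.

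**Theorem 6.1.** *Under Assumption 3.1, for every deletion and every $u\ge0$, the rank error exceeds $C(n+\tau+nu)$ with probability at most $e^{-u}$.*

The sequential expected error $O(n)$ therefore holds for any constant number of threads per queue.

## 7 Conclusions and future work

The worst-case gap of asynchronous two-choice is determined, up to constants, by the numbers of threads and bins. It remains at most logarithmic up to $\Theta(n\log n)$ threads and grows linearly in $\tau/n$ after that. Clipping at the scale of the concurrency replaces this growth by the optimal square root.

**Future work.** Our constants are very large, and useful numerical bounds would need a finer analysis. When $g=o(\log n)$, we do not obtain gap $O(g)$ with polynomially small failure probability. We also do not treat schedulers that observe the random choices, or MultiQueues with locks or interleaved insertions.

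## A Preliminaries

### A.1 Properties of weights and allocations

By convexity of $s\mapsto \mathbf Ee^{sW}$ and the bound $w^2e^{-w/4}\le9$ for $w\ge0$, Assumption 3.2 gives
$$\mathbf Ee^{sW}\le1+2s\quad(0\le s\le\tfrac12),\qquad \mathbf E[W^2e^{W/4}]\le18.\tag{1}$$

We use two published results, both only for lower bounds. Sequential two-choice with $n$ balls has maximum load at least $\log_2\log n-O(1)$ with probability $1-o(1)$ (Azar et al., 1999). For independently placed balls, $\mathbf P(\max_ix_i<s)\le\prod_i\mathbf P(x_i<s)$ (Dubhashi and Ranjan, 1998).

### A.2 Inequalities and lemmas

We write $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$. The following facts are standard.

**Lemma A.1.** *Let $p\ge1$. If $\mathbf Ee^{sY}\le e^{vs^2}$ for $|s|\le\frac14$, then $\|Y\|_p\le C(\sqrt{pv}+p)$. If $\mathbf P(|Y|>Ku)\le e^{-u}$ for all $u\ge0$, then $\|Y\|_p\le Kp$.*

*Proof.* For the first claim, use $|Y|^p\le(p/s)^p(e^{sY}+e^{-sY})$ with $s=\min\{\frac14,\sqrt{p/v}\}$. For the second, compare $|Y|/K$ with a standard exponential variable. ∎

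**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_m$ be independent, each a sum of at least $N\ge1$ independent fair signs. For $m$ larger than an absolute constant, $\mathbf E\max_i\zeta_i\ge\min\{N,\sqrt{N\log m}\}/C$.*

*Proof.* By Jensen's inequality, we may assume that each sum has exactly $N$ signs. Split it into $b=\min\{N,\lceil(\log m)/4\rceil\}$ blocks of size at least $N/(2b)$. By Paley–Zygmund and symmetry, a block sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. Hence $\mathbf P(\zeta_i\ge\sqrt{bN/8})\ge e^{-3}m^{-3/4}$, and the maximum reaches this level with probability at least $1/2$. The negative part of the maximum has mean at most $2^{1-m}\sqrt N$. ∎

## B Proof of theoretical results

Operation $k$ reads at times $a_k<b_k$ and writes at time $w_k\le\infty$. These times are deterministic. Let $\mathcal F_k$ be generated by $x(0)$ and the random choices of operations $1,\dots,k$, including their weights. Write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_{k-1}]$. Only operations $m<k$ can write before $b_k$, so $x(a_k)$ and $x(b_k)$ are $\mathcal F_{k-1}$-measurable. Define
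$$\psi_{ij}=\tfrac12\varphi_c\big(x_i(a_k)-x_j(b_k)\big)+\tfrac12\varphi_c\big(x_i(b_k)-x_j(a_k)\big),\qquad h_{k,i}=\frac1n\sum_j\psi_{ij}.$$
Then $\psi_{ij}=-\psi_{ji}$, $|h_{k,i}|\le1$ and $\langle h_k\rangle=0$. Summing over the two positions in which bin $i$ can be probed gives
$$\mathbf P(D_k=i\mid\mathcal F_{k-1})=\frac{1-h_{k,i}}n\le\frac2n.\tag{2}$$

For a set $P$ of operations, let $S(P)=\sum_{m\in P}W_m\mathbf e_{D_m}$. The deterministic set $P_k=\{m<k:w_m>a_k\}$ consists of the earlier operations missed by the first read of $k$. For a deterministic subset $P_k'\subseteq P_k$,
$$x(a_k)=\tilde x_{k-1}-S(P_k),\qquad x(b_k)=\tilde x_{k-1}-S(P_k').\tag{3}$$

**Lemma B.1 (Virtual iterate bound).** *For deterministic $P$ and $s\ge0$,*
$$\mathbf Ee^{sS_i(P)}\le\exp\Big(\frac{2|P|}n(\mathbf Ee^{sW}-1)\Big).$$
*For $s\le\frac12$ this is at most $e^{4s|P|/n}$. The same bounds hold for $\langle S(P)\rangle$.*

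*Proof.* By (2), $\mathbf E_m\exp(sW_m\mathbf 1\{D_m=i\})\le1+\frac2n(\mathbf Ee^{sW}-1)$. Condition successively and use (1). Jensen's inequality gives the claim for the average. ∎

Lemma 4.1 follows, because $\tilde x_{k(t)}-x(t)=S(P(t))$ for the set $P(t)=\{m\le k(t):w_m>t\}$. This set contains at most one operation per thread.

Given $\Lambda\ge1$, call operation $k$ *late* if $|P_k|>2\Lambda\tau$, and *prompt* otherwise. Each proof below chooses its own $\Lambda$.

**Lemma B.2 (Stragglers are rare).** *Among any $N$ consecutive operations, at most $\tau+N/\Lambda$ are late.*

*Proof.* At most $\tau$ members of $P_k$ made their second read before $a_k$. So if $k$ is late, more than $\Lambda\tau$ second reads occur in $(a_k,b_k)$. Consider the late operations of one thread within the block. Their intervals are disjoint. For all but the first, the second reads inside the interval belong to the block. The thread therefore has at most $1+N/(\Lambda\tau)$ late operations. ∎

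### B.1 Exponential tails

Fix $\alpha=2^{-30}$ and $K=255$. For $z\in\mathbb R^n$ define
$$\Gamma=\langle\cosh z\rangle,\qquad F=1+\log\Gamma,\qquad R=\sqrt{F^2+K\langle z^2\rangle},\qquad\Psi=e^R.$$
Since $u\mapsto\cosh\sqrt u$ is convex, every vector $v$ satisfies
$$\sqrt{\langle v^2\rangle}\le\log(2\langle\cosh v\rangle).\tag{4}$$
Thus $\sqrt{\langle z^2\rangle}\le F$ and $1\le F\le R\le16F$.

Let $\Psi_k=\Psi(\alpha\tilde y_k)$. When we consider operation $k$, we evaluate $\Gamma,F,R$ at $z=\alpha\tilde y_{k-1}$, write $h=h_k$, and set
$$H=\frac1R\Big(F\,\frac{\langle h\sinh z\rangle}\Gamma+K\langle hz\rangle\Big).$$
By Cauchy–Schwarz, $|H|\le(F+K\sqrt{\langle z^2\rangle})/R\le\sqrt{1+K}=16$.

**Lemma B.3 (One-step bound).** $\mathbf E_k\Psi_k\le\big(1-\alpha H/n+5000\alpha^2/n\big)\Psi_{k-1}$.

*Proof.* If $D_k=i$, then $z$ moves to $z+\alpha W_kv$, where $v=\mathbf e_i-\mathbf 1/n$. By (2), the first-order Taylor term has conditional mean
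$$-\frac\alpha n\sum_ih_i\,\partial_i\Psi=-\frac\alpha nH\Psi_{k-1}.$$

For the remainder, differentiate along $s\mapsto z+sv$. Put
$$\pi_i=\frac{\cosh z_i}{n\Gamma(z)},\qquad \omega=\frac{\langle|v|\cosh(z+sv)\rangle}{\Gamma(z+sv)}\le\min\Big\{1,\ e^{2s}\pi_i+\frac1n\Big\}.$$
We have $|F'|\le\omega$, $F''\le\omega-F'^2$ and $\langle v^2\rangle\le1/n$. Since $F\ge1$,
$$RR''+R'^2=FF''+F'^2+K\langle v^2\rangle\le F\omega+K/n,$$
so $R''\le\omega+K/n$. Cauchy–Schwarz gives $R'^2\le F'^2+K\langle v^2\rangle\le\omega+K/n\le256$. Hence $\Psi(z+sv)\le e^{16s}\Psi_{k-1}$, and
$$\Psi''=(R''+R'^2)\Psi\le2e^{18s}(\pi_i+256/n)\Psi_{k-1}.$$
By (2), $\mathbf E_k\pi_{D_k}\le2/n$. The mean remainder is thus at most $258\alpha^2\,\mathbf E[W^2e^{18\alpha W}]\,\Psi_{k-1}/n$. Now apply (1). ∎

Next we show that $H$ is positive whenever the imbalance dominates the read errors. Let
$$\sigma=\alpha S(P_k),\qquad \mathcal E=\langle\exp(2^{16}\sigma)\rangle,\qquad \phi(u)=\varphi_c(u/\alpha),\qquad A=F/4,\qquad q=\phi(A).$$

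**Lemma B.4 (Descent).** *If $\sqrt{e\Gamma}+\mathcal E\le q\Gamma/8$, then $H\ge q/32$.*

*Proof.* The function $\phi$ is odd and nondecreasing, and
$$q\min\{1,u/A\}\le\phi(u)\le q\max\{1,u/A\}\qquad(u\ge0).\tag{5}$$
By (3) and monotonicity,
$$\psi_{ij}\ge\phi(z_i-z_j-\sigma_i).\tag{6}$$
Put $\gamma=\langle|z|\rangle/A\le4$ and $\varepsilon=\sqrt{\langle\sigma^2\rangle}/A$. The hypothesis gives $\mathcal E\le\Gamma$, so (4) applied to $2^{16}\sigma$ yields $\varepsilon\le2^{-14}$. It also gives $\Gamma\ge64e$, so $2A\ge3$.

**The exponential term.** Call bin $i$ *good* if $|z_i|\ge2A$ and $\sigma_i\le|z_i|/2$. Any other bin has $\cosh z_i\le e^{2A}+e^{2\sigma_i}$. The other bins therefore contribute at most $\sqrt{e\Gamma}+\mathcal E\le q\Gamma/8$ to $\Gamma$. It follows that
$$0.87\le\tfrac78\tanh3\le\langle|\sinh z|\,\mathbf 1_{\rm good}\rangle/\Gamma\le1 .$$

From (5), $\phi(A-b)\ge q(1-2b/A)$ for all $b\ge0$. For a good bin $i$, apply (6) to $\psi_{ij}$ if $z_i>0$, and to $\psi_{ji}$ if $z_i<0$. In both cases
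$$\mathrm{sign}(z_i)\,\psi_{ij}\ge\phi(A-|z_j|-\sigma_j).$$
Averaging over $j$ gives $\mathrm{sign}(z_i)h_i\ge q(1-2\gamma-2\varepsilon)$. Using $|h_i|\le1$ on the other bins, we obtain
$$\langle h\sinh z\rangle/\Gamma\ge q(0.7-2\gamma-2\varepsilon).\tag{7}$$

**The quadratic term.** For $u,d\ge0$ and $\delta\in[0,1]$, we claim that
$$u\,\phi(u-d)\ge q\big(\delta(u-\delta A)-2d-d^2/A\big).\tag{8}$$
If $u-d\ge\delta A$, the left side is at least $q\delta u$ by (5). Otherwise $\delta(u-\delta A)\le d$, so the right side is at most $-q(d+d^2/A)$. The left side is always at least $-d\phi(d)\ge-q(d+d^2/A)$. This proves (8).

By (6) and antisymmetry, $(z_i-z_j)\psi_{ij}\ge u\phi(u-d)$ with $u=|z_i-z_j|$ and $d=\sigma_i+\sigma_j$. Over all pairs $(i,j)$, the mean of $u$ is at least $\gamma A$, because $\langle z\rangle=0$. The means of $d$ and $d^2$ are at most $2\varepsilon A$ and $4\varepsilon^2A^2$. Taking $\delta=\gamma/4$ in (8) gives
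$$\langle hz\rangle=\frac1{2n^2}\sum_{i,j}(z_i-z_j)\psi_{ij}\ge qA\Big(\frac{3\gamma^2}{32}-4\varepsilon\Big).\tag{9}$$

**Combining the terms.** By (7), (9) and $F=4A$,
$$RH\ge qA\big(2.8-8\gamma+23\gamma^2-1028\varepsilon\big)\ge qA\big(2.8-\tfrac{16}{23}-0.07\big)\ge2qA .$$
Since $R\le64A$, the lemma follows. ∎

**Proof of Theorem 4.2.** Let $\kappa=2^{-16}$, and note that $5000\alpha\le\kappa$. By Lemma B.3, every operation satisfies
$$\mathbf E_k\Psi_k\le(1+17\alpha/n)\Psi_{k-1}.\tag{10}$$
We refine this by distinguishing two cases.

**Case I.** Suppose $e^F\ge\max\{e^{\alpha c/256},\,2^{31}\mathcal E\}$. Then $q=\min\{1,F/(4\alpha c)\}\ge2^{-10}$, with $q=1$ if $c=0$. Since $\mathcal E\ge1$ and $\Gamma\ge2^{31}\mathcal E/e$, both $\mathcal E$ and $\sqrt{e\Gamma}$ are at most $2^{-14}\Gamma$. Lemma B.4 gives $H\ge2\kappa$, so $\mathbf E_k\Psi_k\le(1-\alpha\kappa/n)\Psi_{k-1}$.

**Case II.** Otherwise, $\Psi_{k-1}\le e^{16F}\le e^{\alpha c/16}+(2^{31}\mathcal E)^{16}$.

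**Choosing the parameters.** Take $\Lambda=36/\kappa$. For prompt $k$, Jensen's inequality and Lemma B.1 with $s=2^{20}\alpha=2^{-10}$ give $\mathbf E\,\mathcal E^{16}\le e^{\Lambda\lambda}$. The two cases and (10) then show that prompt operations satisfy
$$\mathbf E\Psi_k\le\Big(1-\frac{\alpha\kappa}n\Big)\mathbf E\Psi_{k-1}+\frac{18\alpha}nZ,\qquad Z=e^{\alpha c/16}+2^{496}e^{\Lambda\lambda}.$$
For late operations we use (10). By Lemma B.2, the product of the multipliers over any $N$ consecutive operations is at most
$$\exp\Big(\frac\alpha n\big(-\kappa N+18(\tau+N/\Lambda)\big)\Big)=\exp\Big(18\alpha\lambda-\frac{\alpha\kappa N}{2n}\Big).$$
Unrolling the recursion and summing the geometric series gives
$$\mathbf E\Psi_k\le e^{18\alpha\lambda}\big(\mathbf E\Psi_0+72Z/\kappa\big).$$

If $x(0)=0$, then $\Psi_0=e$. If the initial loads are copies of $W$, then $\mathbf E\Psi_0\le e^{16}\,\mathbf E\langle e^{16\alpha|y(0)|}\rangle\le4e^{16}$. The bins are exchangeable and $\langle e^{|z|}\rangle\le2\Gamma\le\Psi$, so in both cases
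$$\mathbf Ee^{\alpha|\tilde y_{k,i}|}\le\exp\big(\alpha c/16+C(1+\lambda)\big).$$
Finally, $|y_i(t)|\le|\tilde y_{k(t),i}|+\max\{S_i(P(t)),\langle S(P(t))\rangle\}$. Lemma B.1 and Cauchy–Schwarz give
$$\mathbf Ee^{\alpha|y_i(t)|/2}\le\exp\big(\alpha c/32+C(1+\lambda)\big).\tag{11}$$
Markov's inequality yields both tail bounds. ∎

### B.2 The sharp gap of two-choice

In this section $c=0$ and $W=1$. Let $G_k=\max_i\tilde y_{k,i}$, with $G_k=0$ for $k\le0$.

**Lemma B.5 (Halving).** *There are absolute constants $C_1,\eta>0$ such that, for every operation $T$ and every integer $L\ge C_1g$,*
$$\mathbf P(G_T>L/2)\le\mathbf P(G_{T-Ln}>L)+e^{-\eta L/4}.$$

*Proof.* Call the operations $k$ with $T-Ln<k\le T$ the *window*. On the event $\mathcal A=\{G_{T-Ln}\le L\}$, all virtual loads before the window are at most $T/n$.

Put $\rho=(L/\lambda)^{1/4}>1$ and $\Lambda=\rho^2$, so that $\tau=Ln/\rho^4$. By Lemma B.2, the set $\mathcal L$ of late operations in the window has size at most $2Ln/\rho^2$. The same bound holds for $|P_k|$ when $k$ is prompt. For each of these sets $P$, Lemma B.1 with exponent $\log\rho$ gives
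$$\mathbf P(S_i(P)\ge s)\le e^{4L/\rho}\rho^{-s}.\tag{12}$$

**The first layer.** Let $f(\ell)$ be the fraction of bins with $\tilde x_{T,i}\ge\ell$, and let $\ell_0=\lceil T/n+L/4\rceil$. Since $g\ge1+\lambda$, Theorem 4.2 gives $\mathbf Ef(\ell_0)\le e^{-2\eta L}$ for an absolute $\eta>0$ and all sufficiently large $C_1$. Define
$$\nu_0=e^{-\eta L},\quad\nu_{r+1}=\nu_r^{3/2},\quad s_r=\Big\lceil\frac{4L/\rho+2\log(1/\nu_r)}{\log\rho}\Big\rceil,\quad\ell_{r+1}=\ell_r+2s_r .$$
Then $\mathbf P(f(\ell_0)>\nu_0)\le\nu_0$. For $s=s_r$, the right side of (12) is at most $\nu_r^2$.

**The next layers.** Suppose that $\mathcal A$ holds and $\tilde x_{T,i}\ge\ell_{r+1}$. The $s_r$ balls that raised the virtual load of $i$ from $\ell_r+s_r$ to $\ell_r+2s_r$ lie in the window. One of the following must hold.

1. All of these balls are late, so $S_i(\mathcal L)\ge s_r$.
2. One of them comes from a prompt operation $k$ with $\max\{S_{I_k}(P_k),S_{J_k}(P_k)\}\ge s_r$.
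3. One of them comes from a prompt operation $k$ with $\min\{\tilde x_{k-1,I_k},\tilde x_{k-1,J_k}\}\ge\ell_r$.

Indeed, suppose that one of the balls is prompt and alternative 2 fails. By (3), each value that this operation read at $i$ was at least $\ell_r$. Since it chose $i$, both values it read were at least $\ell_r$. Virtual loads dominate the values read, so alternative 3 holds.

The expected number of bins satisfying 1 is at most $n\nu_r^2$. The probes $I_k,J_k$ are independent of $\mathcal F_{k-1}$, so the expected number of operations satisfying 2 is at most $2Ln\nu_r^2$.

Virtual loads only increase. Hence $f(\ell_r)\le\nu_r$ implies the $\mathcal F_{k-1}$-measurable event that at most $\nu_rn$ bins have $\tilde x_{k-1,j}\ge\ell_r$. The expected number of operations satisfying 3, counted on the event $f(\ell_r)\le\nu_r$, is therefore at most $Ln\nu_r^2$.

Each operation accounts for only one bin. Markov's inequality now gives
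$$\mathbf P\big(\mathcal A,\ f(\ell_r)\le\nu_r,\ f(\ell_{r+1})>\nu_{r+1}\big)\le4L\nu_r^{1/2}.$$
Let $r^*$ be the first index with $\nu_{r^*}<1/n$. For large $C_1$,
$$\mathbf P\big(\mathcal A,\ f(\ell_{r^*})>0\big)\le\nu_0+4L\sum_{r\ge0}\nu_r^{1/2}\le e^{-\eta L/4}.$$

**The height of the last layer.** For $r<r^*$ we have $\log(1/\nu_r)=\eta L(3/2)^r\le\log n$. Hence
$$r^*\eta L\le\sum_{r<r^*}\log(1/\nu_r)\le3\log n.$$
Since $\eta L\ge1$, we also have $r^*\le4\log\log n$.

Put $v=(\log n)/\lambda$. For $C_1\ge2$, the inequality $\log(2+v)\le\sqrt{2+v}$ gives
$$L/\lambda\ge2+v/\log(2+v)\ge\sqrt{2+v}.$$
Thus $\log n/\log\rho\le8g_0$, and
$$\sum_{r<r^*}s_r\le4\log\log n+8(12/\eta+6)g_0\le Cg,$$
where $C$ does not depend on $C_1$. For large $C_1$ we obtain $\ell_{r^*}\le T/n+L/2$. So $f(\ell_{r^*})=0$ implies $G_T\le L/2$. ∎

**Proof of the upper bound in Theorem 4.3.** Apply Lemma B.5 with $L,2L,4L,\dots$ until the time index is nonpositive. This gives
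$$\mathbf P(G_T>L/2)\le\sum_{j\ge0}e^{-\eta2^jL/4}\le2e^{-\eta L/4}.$$
We have $x(t)\le\tilde x_{k(t)}$ coordinatewise, and the two averages differ by at most $\lambda$. Hence $\mathrm{Gap}(t)\le G_{k(t)}+\lambda$. Take $L=\lceil C_1g+4(u+1)/\eta\rceil$. ∎

### B.3 The clipped rule

**Proof of Theorem 5.1.** Fix $p\ge1$, take $\Lambda=48$, and put $B=\sqrt{pc}+p$. Let $M$ be the maximum of $\|\tilde y_{k,i}\|_p$ and $\|y_i(t)\|_p$ over all $k,t,i$. It is finite because the schedule is finite. We will show that $M\le CB$. Markov's inequality with $p=u$ then proves the tail bound, and a union bound gives the claim about the maximum.

**Balls in flight.** The function $\varphi_c$ is $1/c$-Lipschitz, so
$$|h_{k,i}-h_{k,l}|\le\frac{|y_i(a_k)-y_l(a_k)|+|y_i(b_k)-y_l(b_k)|}{2c}.$$
Average over $l$ and use $\langle h_k\rangle=0$. For every operation, including the late ones, we get
$$\|h_{k,i}\|_p\le2M/c.\tag{13}$$

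Fix $i$. By (2),
$$\tilde y_{k,i}-\tilde y_{k-1,i}=W_k\big(\mathbf 1\{D_k=i\}-1/n\big)=-h_{k,i}/n+\xi_k,$$
where $\mathbf E_k\xi_k=0$. We have $\mathbf E_k(\mathbf 1\{D_k=i\}-1/n)^2\le3/n$. Apply $e^x\le1+x+x^2e^{|x|}/2$ to $s$ times the increment, and use (1). This gives $\mathbf E_ke^{s\xi_k}\le e^{27s^2/n}$ for $|s|\le\frac14$. By Lemma A.1, deterministic coefficients $\theta_m\in[0,1]$ satisfy
$$\Big\|\sum_m\theta_m\xi_m\Big\|_p\le C\Big(\sqrt{\tfrac pn\textstyle\sum_m\theta_m^2}+p\Big).\tag{14}$$
Let $P$ be deterministic with $|P|\le96\tau$. Summing the increments over $P$, and using (13) and (14), we obtain for large $C_0$
$$\big\|S_i(P)-\langle S(P)\rangle\big\|_p\le192\lambda M/c+CB\le M/8+CB.\tag{15}$$

**Clipping bias.** Let $r_k=\tilde y_{k-1,i}-ch_{k,i}$. By (13), $\|r_k\|_p\le3M$ for every $k$.

Now suppose that $k$ is prompt. If $\mathrm{clip}_c$ were replaced by the identity in the definition of $h_{k,i}$, then $ch_{k,i}$ would equal
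$$\tfrac12\big(x_i(a_k)-\langle x(b_k)\rangle+x_i(b_k)-\langle x(a_k)\rangle\big)=\tfrac12\big(y_i(a_k)+y_i(b_k)\big).$$
By (3) and (15), this is within $M/8+CB$ of $\tilde y_{k-1,i}$ in $L^p$.

Clipping changes $x_i(a_k)-x_j(b_k)$ by at most
$$(|y_i(a_k)|-c/4)^++(|y_j(b_k)|-c/4)^++(\langle S(P_k)\rangle-c/2)^+ .$$
For large $C_0$, Theorem 4.2 shows that each of the first two terms exceeds $Cu$ with probability at most $e^{-u}$. The same is true of the third, because $\mathbf Ee^{\langle S(P_k)\rangle/2}\le e^{192\lambda}\le e^{c/4}$. By Lemma A.1, the change has $L^p$ norm at most $Cp$. The difference $x_i(b_k)-x_j(a_k)$ is treated identically. Hence
$$\|r_k\|_p\le M/8+CB\qquad\text{for prompt }k.\tag{16}$$

**Solving the recursion.** With $\theta=1-1/(cn)$ we have $\tilde y_{k,i}=\theta\tilde y_{k-1,i}+\xi_k+(1-\theta)r_k$. Therefore
$$\tilde y_{k,i}=\sum_{m\le k}\theta^{k-m}\xi_m+\sum_{m\le k}(1-\theta)\theta^{k-m}r_m .$$
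By (14), the first sum has norm at most $CB$. The coefficients of the second sum add up to at most one. Write $\theta^j=\sum_{N>j}(1-\theta)\theta^{N-1}$ and apply Lemma B.2 to the last $N$ operations. The coefficients of the late operations then add up to at most
$$\sum_{N\ge1}(1-\theta)^2\theta^{N-1}\Big(\tau+\frac N{48}\Big)=\frac\lambda c+\frac1{48}\le\frac1{24}.$$
With (16), this gives $\|\tilde y_{k,i}\|_p\le M/8+3M/24+CB=M/4+CB$. Applying (15) to $P(t)$ gives $\|y_i(t)\|_p\le3M/8+CB$. Hence $M\le3M/8+CB$, which proves $M\le CB$. ∎

### B.4 Lower bounds

In a *batch*, a set of threads all complete both reads and then all write.

**Proof of the lower bound in Theorem 4.3.** Let $G^*$ be the supremum of $\mathbf E\,\mathrm{Gap}(t)$ over schedules and times. One thread performing $n$ operations gives $G^*\ge(\log\log n)/C$, by Section A.1.

Next, run one batch of $\tau$ threads on the empty system. Its balls are independent and uniform. Let $s=\lfloor g_0/4\rfloor$ and $v=(\log n)/\lambda$, and suppose that $s\ge1$. Then $2s\le\log n$ and $2+v\le n^{1/4}$, so $\tau=n(\log n)/v\ge s$. Split the balls into $s$ groups of size at least $\tau/(2s)$. Each group hits a given bin with probability at least
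$$1-e^{-\lambda/(2s)}\ge\frac1{1+2s/\lambda}\ge\frac1{2+v}.$$
Each bin therefore receives at least $s$ balls with probability at least $n^{-1/4}$. By Section A.1, some bin does so with probability at least $1-\exp(-n^{3/4})$. Thus $G^*\ge\frac12\lfloor g_0/4\rfloor-\lambda$, which also holds trivially if $s=0$.

Finally, let $\lambda\ge1$. Run a batch of $\lfloor n/2\rfloor$ threads. Some bin remains empty, and the fraction $f$ of nonempty bins has $\mathbf Ef\ge0.3$. Now run a batch of $\tau$ threads. By (2), each of its balls enters a given empty bin with probability $(1+f)/n$. The final average load is at most $\lambda+\frac12$, so $G^*\ge0.3\lambda-\frac12$.

For large $n$, the three bounds together give $G^*\ge g/C$. ∎

**Proof of Theorem 5.2.** Let all threads fix their destinations, and let $N_i$ of them choose bin $i$. Then let a uniformly random subset of the threads write. It suffices to bound the mean gap for this random schedule, since some fixed subset does at least as well.

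Condition on $(N_i)$. The loads are $x_i=(N_i+\zeta_i)/2$, where the $\zeta_i$ are independent sums of $N_i$ fair signs. Also $\mathbf E\langle x\rangle=\lambda/2$. Put $\Delta=\max_iN_i-\lambda\ge0$. The bin with the largest $N_i$ shows that $\mathbf E\,\mathrm{Gap}\ge\Delta/2$. This suffices if $\Delta>\lambda/2$.

Suppose instead that $\Delta\le\lambda/2$. The nonnegative numbers $\max_jN_j-N_i$ have average $\Delta$, so at least half of the bins have $N_i\ge\lambda-\Delta\ge\lambda/2$. Lemma A.2 applied to these bins gives
$$\mathbf E\,\mathrm{Gap}\ge\min\{\lambda,\sqrt{\lambda\log n}\}/C-\Delta/2 .$$
Adding the bound $\mathbf E\,\mathrm{Gap}\ge\Delta/2$ completes the proof. ∎

### B.5 Rank error

**Proof of Theorem 6.1.** We use the exponential embedding of Alistarh et al. (2017). Replace the keys, in order, by the points of a Poisson process of rate $n$. This changes no comparison and no rank. The queues are now independent Poisson processes of rate one.

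Let $x(t)$ be the vector of their minima. Initially its entries are independent standard exponentials, and each removal adds a fresh standard exponential to one entry. So $x(t)$ evolves as in Algorithm 1 with $c=0$ and exponential weights, and (11) applies.

Fix a deletion $k$, and write $x=x(w_k-1)$ and $y=y(w_k-1)$. Given all minima and probes so far, the keys above the minima form independent Poisson processes. The rank error is thus at most $n+X$, where $X$ is conditionally Poisson with mean
$$\sum_j(x_{D_k}-x_j)^+\le nV,\qquad V=|y_{I_k}|+|y_{J_k}|+\langle|y|\rangle .$$

The schedule is fixed, and operation $k$ changes nothing before time $w_k$. Hence $I_k$ and $J_k$ are independent of $y$. By (11) and the inequalities of Hölder and Jensen, $\mathbf Ee^{\alpha V/6}\le e^{C(1+\lambda)}$. With $s=\alpha/(12n)$,
$$\mathbf Ee^{sX}\le\mathbf E\exp\big(nV(e^s-1)\big)\le\mathbf Ee^{2snV}\le e^{C(1+\lambda)}.$$
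Markov's inequality gives $\mathbf P\big(X>Cn(1+\lambda+u)\big)\le e^{-u}$. Since $n\lambda=\tau$, the theorem follows. ∎
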